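\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\cost}{\mathrm{cost}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\err}{\mathsf{Err}}
\newcommand{\hP}{\widehat{P}}
\newcommand{\tP}{\widetilde{P}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\tmu}{\widetilde{\mu}}
\newcommand{\one}{\mathbf{1}}

\title{\bf Removing the Error Floor in Coresets for Clustering\\ Under Stochastic Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study coresets for $k$-Means when each of $n$ points in $\R^d$ is perturbed, with probability $\theta$, by noise from a known distribution. The guarantees of Huang, Li, Vishnoi, Yang and Zhao (2025) contain error terms in $\theta nd/\OPT$, which do not decrease as more data is collected, and their main theorem needs stable data without outliers. We show that for every fixed $\theta<1/2$ both the error floor and the data assumptions can be removed. For an arbitrary dataset with $\OPT\ge\theta nd$, we compute from the noisy observations a strong coreset of the \emph{clean} data, of the same size as in the noise-free setting up to logarithms, with error $\eps+\widetilde O(\sqrt{kd/\OPT})$. The noise term is optimal up to logarithms, and the threshold $1/2$ is sharp for general noise distributions. For stable data and every $\theta\in[0,1]$, we select in polynomial time $O(k/\eps+(\alpha-1)k/\eps^2)$ observed points that preserve $\alpha$-approximate solutions. This size is optimal, and the noise term again vanishes as $n$ grows, for each fixed $\theta<1$.
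\end{abstract}

\section{Introduction}

Clustering is one of the basic ways to summarize data, and $k$-Means is its most widely used form. Given a dataset $P\subset\R^d$ of $n$ points, it asks for a set $C$ of $k$ centers that minimizes $\cost(P,C):=\sum_{p\in P}\dist^2(p,C)$. We write $\OPT$ for the minimum. A large dataset is often first replaced by a \emph{coreset}, a small weighted set with nearly the same cost for every $C$ \cite{HM04,FL11}.

Standard constructions take the data to be exact, although measurement and privacy mechanisms both introduce noise. Huang, Li, Vishnoi, Yang and Zhao \cite{H25} began the study of coresets that are built from a noisy dataset $\hP$ and judged on the unobserved dataset $P$. In their model each point is perturbed with probability $\theta$ by additive noise of unit variance per coordinate. Put
\[
\rho:=\frac{\theta nd}{\OPT},\qquad \kappa_0:=\frac{\theta kd}{\OPT}.
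\]
They show that an $\eps$-coreset of $\hP$ has error $\eps+O(\rho+\sqrt\rho)$ on $P$ \cite[Theorem 3.1]{H25}. Their main result \cite[Theorem 3.3]{H25} concerns a weaker metric $\err_\alpha$, which measures how well $\alpha$-approximate solutions transfer from the coreset to $P$. It assumes that $\rho\le1$, that $\alpha\in[1,2]$, and that $P$ is cost-stable and has no outliers. With $\eps':=\eps-\sqrt{\alpha-1}\,\rho/\alpha$, it gives a weighted set $S\subset\hP$ with
\begin{equation}\label{eq:old}
\begin{aligned}
|S|&=O\Big(\frac{k\log k}{\eps'}+\frac{(\alpha-1)k\log k}{\eps'^2}\Big),\\
\err_\alpha(S,P)&\le\eps+O\big(\kappa_0+\sqrt{(\alpha-1)\kappa_0}+\sqrt{\alpha-1}\,\rho\big).
\end{aligned}
\end{equation}

The ratio $\rho$ compares the noise per point with the cost per point, so collecting more data of the same kind does not reduce it. Both bounds therefore have an error floor. \emph{Can a small coreset become arbitrarily accurate for the clean data as $n$ grows, and does this require any structure in the data?}

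\subsection{Our contributions}

Our first result removes both the floor and the data assumptions when $\theta<1/2$ (Theorem~\ref{thm:general}). Up to logarithms, it replaces the noise term $\sqrt\rho+\rho$ by
\[
\sqrt\rho\cdot\sqrt{k/n}\;+\;\rho\cdot\sqrt{k/(\theta n)}.
\]
The guarantee holds for all center sets, so it bounds $\err_\alpha$ for all $\alpha$ at once. A coreset with signed weights is computed in polynomial time. Nonnegative weights take polynomial time for fixed $k$ and $\eps$. So does a coreset inside $\hP$, at the price of one more vanishing error term.

Our second result strengthens \eqref{eq:old} on stable data, for all $\theta\in[0,1]$ (Theorem~\ref{thm:stable}). It removes the factor $\log k$ from the size and replaces $\eps'$ by $\eps$. It also replaces $\sqrt{\alpha-1}\,\rho$ by
\[
(\alpha-1)\,\rho\cdot\min\Big\{1,\frac{m}{(1-\theta)n}\Big\},
\]
where $m$ is the size bound. For $\theta\le1/3$, constant stability suffices. The error has one additional term, $\rho d/\OPT$, which is at most $\kappa_0$ unless $\OPT<nd/k$. Some such term is unavoidable: we show that \eqref{eq:old}, as stated, fails for $\theta=1/n$ (Section~\ref{sec:tiny}).

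Finally, we prove that the noise term and the threshold $1/2$ in the first result, and the size in the second, are optimal (Theorem~\ref{thm:lower}).

\subsection{Related work}

\noindent\textbf{Coresets for clustering.}
Without noise, the optimal size of a strong coreset for $k$-Means is $\widetilde\Theta(\min\{k^{1.5}\eps^{-2},k\eps^{-4}\})$ \cite{CSS21,CLSSS22,HLW24,HHLX26}. Sensitivity sampling attains it \cite{B24}, and we use this as a black box. Weaker guarantees allow smaller summaries. Examples are the sampling bound of Inaba, Katoh and Imai for one center \cite{IKI94}, approximation preserving coresets \cite{PSS26a}, and the uniform samples of Carmel and Krauthgamer for separated and balanced data \cite{CK26}. The last paper combines a quadratic lifting with Maurer's contraction inequality, as we do in Claim~\ref{clm:contraction}. All of these observe clean data. Fault tolerant coresets \cite{PSS26b} address corruption of the summary after it is built. We know of no earlier improvement of the bounds in \cite{H25}.

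\smallskip\noindent\textbf{Learning under noise.}
Our noise model is known in density estimation as partial contamination. There, the noise-free rates are known to be attainable; see Hesse \cite{He95} and Lepski and Willer \cite{LW17}. Inverting a known corruption to obtain an unbiased loss is the method of unbiased estimators \cite{NDRT13,RW15}. Adding simulated noise in order to undo noise is the idea behind simulation-extrapolation \cite{CS94}, and summing a Neumann series by a randomly stopped walk is classical \cite{FoL50}. Algorithm~1 combines these ideas. Our contribution is a relative error bound, uniform over all center sets, for an arbitrary fixed dataset, and its use for compression. Deconvolution $k$-means \cite{Lo13} instead bounds an additive excess risk for samples from a smooth density.

\section{Noise model and metrics for coreset quality}\label{sec:def}

Datasets are multisets, and a center set has at most $k$ points. We assume $k\ge2$ and $\OPT>0$.

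\smallskip\noindent\textbf{Noise model.}
We use noise model I of \cite{H25}. The coordinates of $\zeta\sim D$ are independent, have mean $0$ and variance $1$, and satisfy the Bernstein condition $\E|\zeta_j|^i\le\frac12i!\,b^{i-2}$ for $i\ge3$. We observe $\hp=p+\xi_p$, where $\xi_p=\beta_p\zeta_{p,0}$ and all $\beta_p\sim\mathrm{Bernoulli}(\theta)$ and $\zeta_{p,0}\sim D$ are independent. A point is \emph{clean} if $\beta_p=0$ and \emph{corrupted} otherwise. Algorithms know $\theta$ and can sample from $D$, but do not see $\beta_p$.

We write $x\lesssim y$ for $x=O(y)$, where constants may depend on $b$. The Bernstein condition and Minkowski's inequality give $(\E\|\zeta\|^t)^{1/t}\lesssim t\sqrt d$ for $t\ge2$. For a constant $c>0$ and all unit vectors $e$, we have
\begin{equation}\label{eq:tails}
\Pr[|\zeta_j|>t]\le2\exp(-ct),\qquad \Pr[\|\zeta\|>t\sqrt d]\le2\exp(-ct),\qquad \E\langle\zeta,e\rangle^4\lesssim1 .
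\end{equation}
An event is \emph{likely} if it has probability at least $1-10^{-4}$. Each theorem uses fewer than $100$ likely events.

\smallskip\noindent\textbf{Metrics.}
For a weighted set $S$, let $\cost(S,C)=\sum_{x\in S}w(x)\dist^2(x,C)$. Weights are nonnegative unless we call them signed. We call $S$ a \emph{$\delta$-coreset of $P$} if $|\cost(S,C)-\cost(P,C)|\le\delta\,\cost(P,C)$ for all $C$. Let $\OPT_S=\min_C\cost(S,C)$ and $r_S(C)=\cost(S,C)/\OPT_S$, with $0/0=1$. The metrics of \cite{H25} are
\[
\err(S,P)=\sup_C\frac{|\cost(S,C)-\cost(P,C)|}{\cost(S,C)},\qquad
\err_\alpha(S,P)=\sup_{C:\,r_S(C)\le\alpha}\frac{r_P(C)}{r_S(C)}-1 .
\]
Every $\alpha$-approximate solution for $S$ is $\alpha(1+\err_\alpha(S,P))$-approximate for $P$. A $\delta$-coreset with $\delta\le1/2$ has $\err\le2\delta$ and $\err_\alpha\le4\delta$ for every $\alpha\ge1$.

\smallskip\noindent\textbf{Optimal clusters.}
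Fix an optimal partition $P_1,\dots,P_k$ with means $\mu_i$, sizes $n_i$ and costs $\OPT_i$. For $p\in P_i$ let $\Delta_p=\|p-\mu_i\|$, and let $r_i=\max_{p\in P_i}\Delta_p$. For a center set $C$ write $f_C=\dist^2(\cdot,C)$ and $t_i=\dist(\mu_i,C)$. The triangle inequality gives
\begin{equation}\label{eq:split}
\dist(p,C)\le\Delta_p+t_i\quad(p\in P_i),\qquad \sum_in_it_i^2\le2\,\OPT+2\,\cost(P,C)\le4\,\cost(P,C).
\end{equation}

\smallskip\noindent\textbf{Tools.}
Besides symmetrization and standard concentration inequalities \cite{Ve18}, we use two published results.

\begin{fact}[{\cite[Theorem 1 and Eq.~(3)]{B24}}]\label{fact:ss}
There is $N_0(\eps)=\widetilde O(\min\{k^{1.5}\eps^{-2},k\eps^{-4}\})$ with the following property. For every dataset $X$ one can compute in polynomial time a distribution $\pi$ on $X$ such that $N_0$ independent samples $x\sim\pi$, with weights $1/(N_0\pi(x))$, likely form an $\eps$-coreset of $X$.
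\end{fact}

\begin{fact}[Vector contraction \cite{Ma16}]\label{fact:maurer}
Let $\mathcal V\subset(\R^2)^M$, let $H_1,\dots,H_M:\R^2\to\R$ be $L$-Lipschitz, and let $g_l,g_{l,r}$ be independent uniform signs. Then $\E\sup_{v\in\mathcal V}\sum_lg_lH_l(v_l)\le\sqrt2L\,\E\sup_{v\in\mathcal V}\sum_{l,r}g_{l,r}v_{l,r}$.
\end{fact}

\section{Theoretical results}

We begin with arbitrary data. Fix a constant $\theta_0<1/2$, on which the constants in the next theorem may depend. For a sufficiently large constant $K_0$, define
\[
\Lambda:=\log(2+nd+\OPT),\qquad \eta:=K_0\Lambda^{K_0}\sqrt{\frac{(\theta+\rho)kd}{\OPT}} .
\]

\begin{theorem}[\bf Coresets for arbitrary data]\label{thm:general}
Let $P$ be any dataset, and suppose $\theta\le\theta_0$, $\rho\le1$ and $\eta\le1/4$. For every $\eps\in(0,1)$ there is $N=\widetilde O(\min\{k^{1.5}\eps^{-2},k\eps^{-4}\})$ such that, with probability at least $0.99$, each of the following sets of at most $N$ points can be computed from $\hP$:
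\begin{enumerate}
\item[(a)] an $(\eps+\eta)$-coreset of $P$ with signed weights, in polynomial time;
\item[(b)] an $(\eps+O(\eta))$-coreset of $P$ with nonnegative weights, in polynomial time plus a number of arithmetic operations that depends only on $k$ and $\eps$;
\item[(c)] an $\big(\eps+O(\eta+\sqrt{\theta Nd/\OPT})\big)$-coreset of $P$ that is a subset of $\hP$ with nonnegative weights, in $n^N$ times the time of (b).
\end{enumerate}
\end{theorem}

\noindent
Since $\rho\le1$, we have $\eta=\widetilde O(\sqrt{k/(\theta n)})$ and $\theta Nd/\OPT\le N/n$. So at a fixed noise level, a large enough noisy dataset can be compressed as well as the clean one.

\smallskip\noindent\textbf{Assumptions on data.}
Stable data allows a smaller size and a faster rate. The dataset $P$ is \emph{$\gamma$-cost-stable} if its optimal cost with $k-1$ centers is at least $(1+\gamma)\OPT$ \cite{ORSS12}.

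\begin{assumption}\label{ass}
We have $n_ir_i^2\le64\,\OPT$ for all $i$. Moreover, for a sufficiently large constant $K$, the dataset is $\gamma$-cost-stable with $\gamma\ge K$ if $\theta\le1/3$, and with $\gamma\ge K(1+\rho\log^2(2/\eps))$ if $\theta>1/3$.
\end{assumption}

\noindent
Assumption 3.2 of \cite{H25} asks for $n_ir_i^2\le64\,\OPT_i$ and for $\gamma$ of order $1+\rho\log^2(kd/\sqrt{\alpha-1})$. Up to the constant, it implies ours whenever the size in \eqref{eq:old} is defined. Indeed, $\eps'>0$ gives $2/\eps\le4/(\rho\sqrt{\alpha-1})$, and $\rho\log^2(1/\rho)\le1$. As in \cite{H25}, the next algorithm is given $\OPT$ up to a constant factor.

\begin{theorem}[\bf Coresets for stable data]\label{thm:stable}
Let $\theta\in[0,1]$, $\eps\in(0,1)$ and $\alpha\in[1,2]$. Suppose that $\rho\le1$, that $\kappa:=(\theta k+\rho)d/\OPT\le1$, and that Assumption~\ref{ass} holds. A randomized polynomial-time algorithm returns a weighted set $S\subset\hP$ of size at most
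\[
m=O\Big(\frac k\eps+\frac{(\alpha-1)k}{\eps^2}\Big)
\]
such that, with probability at least $0.99$,
\[
\err_\alpha(S,P)\le\eps+O\Big(\kappa+\sqrt{(\alpha-1)\kappa}+(\alpha-1)\frac{\theta d}{\OPT}\min\Big\{n,\frac m{1-\theta}\Big\}\Big).
\]
\end{theorem}

\noindent\textbf{Comparison with the previous bound.}
If $\OPT\ge nd/k$, and in particular if $\theta\ge1/k$, then $\kappa\le2\kappa_0$. Theorem~\ref{thm:stable} then improves the assumption, the size and the error in \eqref{eq:old} together. For example, let $\theta<1$ and $\rho$ be positive constants, and let $\alpha=1+\eps$. The error bound in \eqref{eq:old} is then at least of order $\sqrt\eps$, whatever the size and whatever $n$. We obtain error $O(\eps+k/n)$ with $O(k/\eps)$ points. We do not claim the intermediate guarantee $\err_\alpha(S,\hP)\le\eps$ of \cite{H25}, since our coresets are designed to correct $\hP$.

\begin{theorem}[\bf Lower bounds]\label{thm:lower}
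There is a constant $c>0$ for which the following hold. In (i) and (ii) the output may have any size and signed weights.
\begin{enumerate}
\item[(i)] Let $D=N(0,I_d)$, $k\mid n$, $\theta n\ge k/c$ and $\tau\ge2$. For every algorithm there is $P$ with $\OPT=\Theta(\tau^2nd)$ on which, with probability at least $1/3$, it fails to output a $c\sqrt{\theta kd/\OPT}$-coreset.
\item[(ii)] For every $\theta\in[1/2,1]$ there is a bounded noise distribution on $\R$ such that, for infinitely many $k$ and some $n=\Theta(k^2)$, every algorithm fails with probability at least $1/3$ to output a $c$-coreset of some $P$ with $\rho\le1$.
\item[(iii)] Let $\theta=0$, $\eps\le1/10$ and $\alpha\in[1,2]$. For some $P$ satisfying Assumption~\ref{ass}, every weighted $S\subset P$ with $\err_\alpha(S,P)\le\eps$ has size $\Omega(k/\eps+(\alpha-1)k/\eps^2)$.
\end{enumerate}
\end{theorem}

\noindent
By (i), $\eta$ is optimal up to logarithms when $\OPT=\Omega(nd)$. For constant $\theta$, this is the regime $\rho=O(1)$. In (ii) we have $\eta=\widetilde O(k^{-1/2})$, so Theorem~\ref{thm:general} does not extend to any $\theta\ge1/2$.

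\smallskip\noindent\textbf{Key ideas in the proof of Theorem~\ref{thm:general}.}
The noise acts by convolution with $(1-\theta)\delta_0+\theta D$. For $\theta<1/2$ this operator is inverted by a geometric series, which we sample by adding further noise with alternating signs.

\begin{quote}
\textbf{Algorithm 1 (debiasing).} Let $\lambda=\theta/(1-\theta)$. Independently for each $\hp\in\hP$:
\begin{enumerate}
\item Draw an integer $J_p\ge0$ with $\Pr[J_p\ge j]=\lambda^j$.
\item Set $y_{p,0}=\hp$ and $y_{p,j}=y_{p,j-1}+\zeta_{p,j}$ for $1\le j\le J_p$, with fresh $\zeta_{p,j}\sim D$.
\item Give $y_{p,j}$ the weight $\omega_{p,j}=2(-1)^j$ if $j<J_p$, and $\omega_{p,j}=(-1)^j$ if $j=J_p$.
\end{enumerate}
Return the signed set $\tP$ of all points $y_{p,j}$.
\end{quote}

The cost of $\tP$ is unbiased for the cost of $P$, and the work lies in bounding its fluctuations. A net of center sets has logarithmic size $\widetilde O(kd)$, so we cannot afford another factor $d$ in the variance. We avoid it because, after a term independent of $C$ is removed, a displacement affects $f_C$ only through $k$ one-dimensional projections. We keep the factor $\theta$ in the variance because, by \eqref{eq:split}, no center set can concentrate its cost on the displaced points of a large cluster.

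\smallskip\noindent\textbf{Key ideas in the proof of Theorem~\ref{thm:stable}.}
Like \cite{H25}, we sample from a ball around each approximate center. We first estimate the clean size and mean of each cluster from $\tP$. Noise inflates $\OPT_S$, which admits too many $\alpha$-approximate solutions. We therefore sample from the distribution that best combines a correct mean with a \emph{small variance}. Let $\psi:\R\to[0,1]$ equal $1$ up to $1/25$, equal $0$ from $1/16$ on, and be linear in between. For a distribution $\pi$, let $\overline\pi$ be its mean and $\Var(\pi)=\E_{x\sim\pi}\|x-\overline\pi\|^2$.

\begin{quote}
\textbf{Algorithm 2 (stable data).} Let $s=\alpha-1+\eps$ and $q=\lceil s/\eps^2\rceil$.
\begin{enumerate}
\item If $\theta\le1/3$, compute $\tP$ by Algorithm 1. Otherwise set all $J_p=0$, so that $\tP=\hP$.
\item Compute an $O(1)$-approximate solution $A=\{a_1,\dots,a_k\}$ for $\hP$ \cite{Ka04}. Let $h_i=\min_{j\ne i}\|a_i-a_j\|$ and $\phi_i(x)=\psi(\|x-a_i\|^2/h_i^2)$.
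\item Let $W_i=\sum_{p,j}\omega_{p,j}\phi_i(y_{p,j})$ and $\tmu_i=W_i^{-1}\sum_{p,j}\omega_{p,j}\phi_i(y_{p,j})\,y_{p,j}$.
\item Among distributions on $\hP\cap B(a_i,h_i/4)$, let $\pi_i$ minimize
\[
\Phi_i(\pi):=\Var(\pi)+\eps^{-1}\|\overline\pi-\tmu_i\|^2 .
\]
\item Let $S_i$ consist of $q$ independent samples from $\pi_i$, each of weight $W_i/q$. Return $S=\bigcup_iS_i$.
\end{enumerate}
\end{quote}
Step 4 is a convex quadratic program, because
\begin{equation}\label{eq:phi}
\Phi_i(\pi)=\E_{x\sim\pi}\|x-\tmu_i\|^2+(\eps^{-1}-1)\|\overline\pi-\tmu_i\|^2 .
\end{equation}

\section{Proof of Theorem \ref{thm:general}: Arbitrary data}

The weights $\omega_{p,j}$ of each point $p$ sum to $1$. For a function $f$, define
\[
Z_p(f):=\sum_{j\le J_p}\omega_{p,j}\big(f(y_{p,j})-f(p)\big),
\]
so that $\cost(\tP,C)-\cost(P,C)=\sum_pZ_p(f_C)$. The walk from $p$ has $\ell_p:=\beta_p+J_p$ steps and length $\sigma_p:=\|\xi_p\|+\sum_{j=1}^{J_p}\|\zeta_{p,j}\|$. We have $\Pr[\ell_p>0]\le3\theta$ and $\lambda\le\theta_0/(1-\theta_0)<1$. Hence, for fixed integers $i\ge1$ and $t\ge0$,
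\begin{equation}\label{eq:moments}
\E[\ell_p^i\sigma_p^t]\lesssim d^{t/2}\,\E\ell_p^{i+t}\lesssim\theta d^{t/2}.
\end{equation}
At most $\ell_p$ of the points $y_{p,j}$ differ from $p$, so
\begin{equation}\label{eq:envelope}
|Z_p(f_C)|\le\ell_p\big(4\sigma_p\dist(p,C)+2\sigma_p^2\big).
\end{equation}
We need three lemmas.

\begin{lemma}[\bf Unbiasedness]\label{lem:unbiased}
If $\theta<1/2$ and $f$ grows at most quadratically, then $\E Z_p(f)=0$.
\end{lemma}

\begin{proof}
Let $M_j=\E f(p+\zeta_1+\dots+\zeta_j)$ for independent $\zeta_i\sim D$. Given $J_p\ge j$, the mean of $f(y_{p,j})$ is $(1-\theta)M_j+\theta M_{j+1}=(M_j+\lambda M_{j+1})/(1+\lambda)$, whatever the value of $J_p$. Setting $\omega_{p,j}=0$ for $j>J_p$, we have $\E\omega_{p,j}=(-\lambda)^j(1+\lambda)$. Therefore
\[
\E\sum_j\omega_{p,j}f(y_{p,j})=\sum_{j\ge0}(-\lambda)^j(M_j+\lambda M_{j+1})=M_0=f(p).
\]
The growth condition and $\lambda<1$ give absolute convergence.
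\end{proof}

\begin{lemma}[\bf Uniform deviation]\label{lem:deviation}
Let $\theta\le\theta_0$ and $\eta_0:=\sqrt{\theta kd/\OPT}+d\sqrt{\theta nk}/\OPT\le1$. Then
\[
\E\sup_C\frac{|\cost(\tP,C)-\cost(P,C)|}{\cost(P,C)}\lesssim\Lambda^{O(1)}\eta_0 .
\]
\end{lemma}

\begin{lemma}[\bf A good subset exists]\label{lem:subset}
Let $\theta\le1/2$, $\rho\le1$ and $N_0=N_0(\eps)$. With probability at least $0.999$, some weighted subset of $\hP$ with at most $N_0$ points is an $(\eps+O(\sqrt{\theta N_0d/\OPT}))$-coreset of $P$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
We may assume $\eps\le1/4$ and rescale $\eps$ by a constant at the end. We have $\eta_0\le2\sqrt{(\theta+\rho)kd/\OPT}\le1$. By Lemma~\ref{lem:deviation} and Markov's inequality, $\tP$ is likely a signed $\eta$-coreset of $P$.

\emph{(a)} Write $\tP=\tP^+-\tP^-$ as a difference of two multisets, according to the signs of the weights. Their expected total size is $O(n)$. By \eqref{eq:split}, for all $C$,
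\[
\cost(\tP^+,C)+\cost(\tP^-,C)\le2\sum_p(2J_p+1)(f_C(p)+\sigma_p^2)\le\Gamma\,\cost(P,C),
\]
where
\[
\Gamma:=\frac1{\OPT}\sum_p(2J_p+1)(4\Delta_p^2+2\sigma_p^2)+16\max_i\frac1{n_i}\sum_{p\in P_i}(2J_p+1).
\]
The first term has mean $O(1+\rho)$. The variable $J_p$ has a bounded exponential moment, and by Jensen's inequality so does each of the $k$ averages. Thus likely $\Gamma\lesssim\log k$. Apply Fact~\ref{fact:ss} to $\tP^+$ and to $\tP^-$ with accuracy $\eps/O(\log k)$. The difference $S_0$ of the two samples is a signed $\delta$-coreset of $P$, where $\delta=\eps+\eta\le1/2$. Let $N\ge N_0(\eps)$ be the total number of samples.

\emph{(b) and (c).} Define $\mathrm{fit}(S)=\sup_C|\cost(S,C)/\cost(S_0,C)-1|$, which depends only on $S$ and $S_0$. Every $\delta'$-coreset of $P$ has fit at most $2(\delta+\delta')$. Conversely, every $S$ is a $(\delta+\frac32\mathrm{fit}(S))$-coreset of $P$. So it suffices to minimize the fit, up to an additive $\eps$, over a family that contains a good coreset. For (b) we use all weighted sets of at most $N$ points, and apply Fact~\ref{fact:ss} to $P$. For (c) we use those contained in $\hP$, and apply Lemma~\ref{lem:subset}.

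It remains to bound the time. For (b), rotation invariance lets us place $S$ and $C$ in a fixed subspace of dimension at most $2N+k$ that contains $S_0$. The statement ``some $S$ has $\mathrm{fit}(S)\le t$'' is then a first-order sentence over the reals whose length depends only on $N$ and $k$. Quantifier elimination decides it and finds a witness \cite{BPR06}. We try $t=\eps,2\eps,\dots,\lceil1/\eps\rceil\eps$. For (c), we do the same for each of the at most $n^N$ supports, with the weights as the unknowns.
\end{proof}

\subsection{Proof of Lemma \ref{lem:deviation}: Uniform deviation}

\noindent\textbf{Small clusters.}
If $\theta n\le k$, let $Q=P$. Otherwise let $Q$ be the union of the clusters with $n_i<1/\theta$. In both cases $\theta|Q|\le\min\{k,\theta n\}$. Put $U_i=\sum_{p\in P_i}\ell_p\sigma_p$. By \eqref{eq:envelope}, \eqref{eq:split} and Cauchy--Schwarz, for every $C$,
\[
\frac{\sum_{p\in Q}|Z_p(f_C)|}{\cost(P,C)}\le\frac1{\OPT}\sum_{p\in Q}\ell_p(4\sigma_p\Delta_p+2\sigma_p^2)+8\Big(\frac1{\OPT}\sum_{P_i\subset Q}\frac{U_i^2}{n_i}\Big)^{1/2}.
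\]
By \eqref{eq:moments}, $\E U_i^2\lesssim\theta n_id+\theta^2n_i^2d$. Also $\sum_{p\in Q}\Delta_p\le\sqrt{|Q|\,\OPT}$. The mean of the right-hand side is therefore at most a constant times
\[
\theta\sqrt{\frac{d|Q|}{\OPT}}+\frac{\theta d|Q|}{\OPT}+\sqrt{\frac{\theta kd+\theta^2|Q|d}{\OPT}}\lesssim\eta_0 .
\]
This finishes the case $\theta n\le k$. From now on $\theta n>k$, and sums range over $p\notin Q$. Then $\eta_0\le1$ gives $\OPT\ge1$. We also have $\eta_0\ge1/\OPT$ and $\eta_0\ge(n\,\OPT)^{-1/2}\ge\exp(-\Lambda)$.

\smallskip\noindent\textbf{Expensive center sets.}
If $\cost(P,C)>n\,\OPT$, then \eqref{eq:envelope} and Cauchy--Schwarz bound the relative error by
\[
4\Big(\frac{\sum_p\ell_p^2\sigma_p^2}{n\,\OPT}\Big)^{1/2}+\frac{2\sum_p\ell_p\sigma_p^2}{n\,\OPT}.
\]
This has mean $O(\eta_0)$. For the remaining center sets, by Lemma~\ref{lem:unbiased} and symmetrization, it suffices to bound the mean of
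\[
Y:=\sup_{C:\,\cost(P,C)\le n\OPT}\frac{|\sum_pg_pZ_p(f_C)|}{\cost(P,C)},
\]
where the $g_p$ are independent uniform signs.

\smallskip\noindent\textbf{Truncation and a net.}
Let $L$ be a large constant times $\Lambda$. Let $G$ be the event that every walk has at most $L$ steps and every coordinate of every step lies in $[-L,L]$. By \eqref{eq:tails} and a union bound, $\Pr[G^c]\le\exp(-4\Lambda)$. Since $\OPT\ge1$, we have $Y\le\sum_p\ell_p(4\sigma_p+2\sigma_p^2)$, which has $L^2$ norm $O(nd)$. Hence $\E[Y\one_{G^c}]\lesssim\exp(-\Lambda)\le\eta_0$.

Let $R=\sqrt{n\,\OPT}+2L^2\sqrt d$ and $h=1/(12nLR)$. Take an $h$-net of $\bigcup_{p\in P}B(p,R)$ with at most $n(3R/h)^d$ points. Let $\mathcal N$ be the family of center sets contained in it. This family is deterministic, and $H:=\log(2|\mathcal N|)\lesssim kd\Lambda$.

Suppose that $G$ holds and $\cost(P,C)\le n\,\OPT$. Each $y_{p,j}$ is within $L^2\sqrt d$ of $p$. So a center farther than $R$ from $P$ is nearest to none of the points $p$ and $y_{p,j}$, and can be deleted. Rounding the other centers to the net changes $f_C$ at these points by at most $3hR$. It thus changes each of $\sum_pg_pZ_p(f_C)$ and $\cost(P,C)$ by at most $1$. Consequently, on $G$,
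\begin{equation}\label{eq:net}
Y\le2\max_{C\in\mathcal N}\frac{|\sum_pg_pZ_p(f_C)|}{\cost(P,C)}+\frac1{\OPT}.
\end{equation}

\noindent\textbf{One center set.}
Condition on all $\beta_p$ and $J_p$, and on $G$. Let $I=\{p\notin Q:\ell_p>0\}$. The coordinates of the steps remain independent. They are bounded by $L$, and by \eqref{eq:tails} their means have absolute value at most $1/d$. By Hoeffding's inequality, the projection of a step on a fixed unit vector has sub-Gaussian norm $O(L)$.

Fix $C$ and $p\in I$. Let $M_p$ be the sum, over the steps $\zeta$ of the walk from $p$, of $\max_{c\in C\setminus\{p\}}|\langle\zeta,p-c\rangle|/\|p-c\|$. Its sub-Gaussian norm is $O(L^2\sqrt{\log k})\lesssim\Lambda^{O(1)}$. For $v=y_{p,j}-p$ and $r=\dist(p,C)$,
\[
f_C(p+v)-f_C(p)-\|v\|^2=\min_{c\in C}\big\{\|p-c\|^2+2\langle v,p-c\rangle\big\}-r^2 .
\]
This is at most $2M_pr$, and at least $\min_{t\ge r}(t^2-2M_pt)-r^2\ge-2M_pr-M_p^2$. We can therefore write
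\[
Z_p(f_C)=Z_p^0+X_p(C)+X_p'(C),\qquad|X_p(C)|\le4LM_p\dist(p,C),\qquad|X'_p(C)|\le2LM_p^2 .
\]
Here $Z_p^0=\sum_j\omega_{p,j}\|y_{p,j}-p\|^2$ does not depend on $C$, and $|Z_p^0|\le2L^5d$. After multiplication by $g_p$, each of the three families is independent and centered. The second is sub-Gaussian and the third is sub-exponential.

\smallskip\noindent\textbf{All center sets.}
Let $V=\sup_C\sum_{p\in I}f_C(p)/\cost(P,C)$. We bound the first family by its second moment. For the other two we use the Hoeffding and Bernstein inequalities with a union bound over $\mathcal N$. The conditional mean of the maximum in \eqref{eq:net} is then at most a constant times
\begin{equation}\label{eq:cond}
\Lambda^{O(1)}\Big(\frac{d\sqrt{|I|}}{\OPT}+\sqrt{\frac{HV}{\OPT}}+\frac{\sqrt{H|I|}+H}{\OPT}\Big).
\end{equation}
This is a function of $I$ alone, and we now average it over the unconditional law of $I$. We have $\E|I|\le3\theta n$. By \eqref{eq:split},
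\[
V\le\frac2{\OPT}\sum_{p\in I}\Delta_p^2+8\max_i\frac{|I\cap P_i|}{n_i}.
\]
Clusters outside $Q$ have $\theta n_i\ge1$, so $\E\exp(|I\cap P_i|/(\theta n_i))\le\exp(6)$. It follows that $\E V\lesssim\theta\log k$. Finally, $kd\le d\sqrt{\theta nk}$. By Jensen's inequality, \eqref{eq:cond} has mean $O(\Lambda^{O(1)}\eta_0)$. \qed

\subsection{Proof of Lemma \ref{lem:subset}: A good subset exists}

We couple a sensitivity sample of $P$ with the noise. Let $\pi$ be the distribution of Fact~\ref{fact:ss} for $P$. We may assume that $N_0$ exceeds a large constant. Take $T_p$ copies of each $p$, for independent $T_p\sim\mathrm{Poisson}(2N_0\pi(p))$, and put all copies in random order. Given their number, the copies are independent samples from $\pi$. There are likely at least $N_0$ of them, and the first $N_0$ likely form an $\eps$-coreset $S$ of $P$. The total weight of $p$ in $S$ is $w_p\le T_p/(N_0\pi(p))$.

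Call $p$ \emph{heavy} if $2N_0\pi(p)>1/2$. There are at most $\min\{4N_0,n\}$ heavy points, and for these we take $T_p$ independent of the noise. Every other point has $\Pr[T_p>0]\le1/2\le1-\theta$. For these we couple $T_p$ with $\beta_p$, independently over $p$, so that $T_p>0$ implies $\beta_p=0$. Then
\[
\E\sum_pw_p\|\xi_p\|^2\le2\theta d\min\{4N_0,n\}.
\]
Replacing each $p\in S$ by $\hp$ changes $\sqrt{\cost(S,C)}$ by at most $(\sum_pw_p\|\xi_p\|^2)^{1/2}$, by Minkowski's inequality. Markov's inequality and $\rho\le1$ give the stated error. The existence of such a subset depends only on $\hP$, whose law the coupling preserves. \qed

\section{Proof of Theorem \ref{thm:stable}: Stable data}

Using the estimate of $\OPT$, we first raise $\eps$, if necessary, to order $\min\{1,\kappa+\sqrt{(\alpha-1)\kappa}\}$. This is within the claimed error, and it only weakens Assumption~\ref{ass} and reduces the size. Afterwards $\eps\le1$ and $s\kappa\lesssim\eps^2$. Since $\eps\le s\le2$ and $s/\eps^2\le q\le2s/\eps^2$, we have
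\begin{equation}\label{eq:q}
\kappa+\eps^2\lesssim\frac1q,\qquad\frac1{\sqrt q}+\frac1{\eps q}\lesssim\frac\eps s .
\end{equation}
Let $\rho'=\theta d\min\{n,kq/(1-\theta)\}/\OPT\le1$. We prove that Algorithm 2 has error $O(\eps+s\rho')$. Rescaling $\eps$ by a constant then gives the theorem. No hidden constant depends on $K$, which is chosen last.

Let $\delta_i=\min_{j\ne i}\|\mu_i-\mu_j\|$. Assigning $P_i$ to the nearest other mean increases the cost by $n_i\delta_i^2$. Assumption~\ref{ass} therefore gives
\begin{equation}\label{eq:sep}
n_i\delta_i^2\ge\gamma\,\OPT,\qquad r_i\le\delta_i/100 .
\end{equation}
The balls $B_i:=B(\mu_i,\delta_i/3)$ are disjoint. Since $\rho\le1$, it is likely that
\begin{equation}\label{eq:energy}
\textstyle\sum_p\|\xi_p\|^2\lesssim\OPT .
\end{equation}

\begin{lemma}[\bf Localization]\label{lem:local}
Let $X_1,\dots,X_k$ be weighted sets, where $X_i$ has weight at least $n_i/2$ and $\sum_i\cost(X_i,\mu_i)\lesssim\OPT$. If $\sum_i\cost(X_i,C)\lesssim\OPT$, then $C=\{c_1,\dots,c_k\}$ with $\|c_i-\mu_i\|\le\delta_i/100$, and $c_i$ is the nearest center to every point of $B_i$.
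\end{lemma}

\begin{proof}
We have $\frac{n_i}2\dist^2(\mu_i,C)\le2\,\cost(X_i,\mu_i)+2\,\cost(X_i,C)\lesssim\OPT$. By \eqref{eq:sep}, some center $c_i$ is within $\delta_i/100$ of $\mu_i$, and these $k$ centers are distinct. For $x\in B_i$ and $j\ne i$, we have $\|x-c_i\|\le0.35\,\delta_i<0.65\|\mu_i-\mu_j\|\le\|x-c_j\|$.
\end{proof}

Call a pair $(a,h)$ \emph{admissible for $i$} if $\|a-\mu_i\|\le\delta_i/100$ and $|h-\delta_i|\le\delta_i/50$. In that case
\begin{equation}\label{eq:balls}
B(\mu_i,\delta_i/6)\subset B(a,h/5)\subset B(a,h/4)\subset B_i .
\end{equation}
Under \eqref{eq:energy} we have $\cost(P,A)\lesssim\OPT$. By Lemma~\ref{lem:local} with $X_i=P_i$, we can number the centers of $A$ so that $(a_i,h_i)$ is admissible for $i$.

\begin{lemma}[\bf Cluster sizes and means]\label{lem:estimate}
With probability at least $0.999$, we have $|W_i/n_i-1|\le1/(2\sqrt q)$ for all $i$, and $\sum_in_i\|\tmu_i-\mu_i\|^2\lesssim\OPT/q$.
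\end{lemma}

\begin{lemma}[\bf Distributions of small variance]\label{lem:compare}
With probability at least $0.999$, there are distributions $\pi_i^0$ on $\hP\cap B(\mu_i,\delta_i/6)$ with
\[
\sum_in_i\|\overline{\pi_i^0}-\mu_i\|^2\lesssim\frac{\OPT}q,\qquad
\sum_in_i\,\E_{x\sim\pi_i^0}\|x-\mu_i\|^2\le\big(1+O(q^{-1/2}+\rho')\big)\OPT .
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:stable}]
By \eqref{eq:balls}, $\pi_i^0$ is feasible in Step 4. Its variance is at most its second moment about $\mu_i$. Lemmas~\ref{lem:estimate} and~\ref{lem:compare} and \eqref{eq:q} thus give
\[
\sum_iW_i\Phi_i(\pi_i)\le\sum_iW_i\Phi_i(\pi_i^0)\le\big(1+O(\eps/s+\rho')\big)\OPT .
\]
Let $\pi_i'$ be the empirical distribution of $S_i$, and let $\nu_i$ be its mean. The difference $\Phi_i(\pi_i')-\Phi_i(\pi_i)$ is nonnegative, because $\pi_i$ is optimal. By \eqref{eq:phi}, its mean over the sampling is $(\eps^{-1}-1)\Var(\pi_i)/q\le\Phi_i(\pi_i)/(\eps q)$. Put $V=\sum_iW_i\Var(\pi_i')$ and $U=\sum_iW_i\|\nu_i-\tmu_i\|^2$. Markov's inequality, applied once to the weighted sum of these differences, shows that likely
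\begin{equation}\label{eq:VU}
V+U/\eps\le\big(1+O(\eps/s+\rho')\big)\OPT\lesssim\OPT .
\end{equation}

In particular, $\OPT_S\le V\lesssim\OPT$ and $\sum_i\cost(S_i,\mu_i)\lesssim\OPT$. Let $r_S(C)=1+t\le\alpha$. Lemma~\ref{lem:local} applies with $X_i=S_i\subset B_i$, and yields
\[
\cost(S,C)=V+\sum_iW_i\|c_i-\nu_i\|^2 .
\]
Applying this to an optimal $C$ shows that $\OPT_S=V$. Hence $\sum_iW_i\|c_i-\nu_i\|^2=tV$. By the triangle inequality, Cauchy--Schwarz, \eqref{eq:VU} and $t+\eps\le s$,
\[
\sum_iW_i\|c_i-\tmu_i\|^2\le(\sqrt{tV}+\sqrt U)^2\le(t+\eps)(V+U/\eps)\le\big(t+O(\eps+s\rho')\big)\OPT .
\]
The right-hand side is $O(s\,\OPT)$. By Lemma~\ref{lem:estimate}, replacing $W_i$ by $n_i$ and $\tmu_i$ by $\mu_i$ increases the left-hand side by at most
\[
O\big(s/\sqrt q+\sqrt{s/q}+1/q\big)\OPT=O(\eps\,\OPT).
\]
Since $\cost(P,C)\le\OPT+\sum_in_i\|c_i-\mu_i\|^2$, we obtain $r_P(C)\le r_S(C)+O(\eps+s\rho')$. Finally, $r_S(C)\ge1$, $s\rho'\le\eps+(\alpha-1)\rho'$ and $|S|\le kq$.
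\end{proof}

\subsection{Proof of Lemma \ref{lem:estimate}: Cluster sizes and means}

The cutoff $\phi_i$ depends on the noise, so we need a bound that is uniform over admissible pairs. Let $\mathcal F_i$ be the family of maps
\[
F(x)=\psi(\|x-a\|^2/h^2)\cdot(x-\mu_i,\ \delta_i)\in\R^{d+1},\qquad(a,h)\text{ admissible for }i .
\]

\begin{claim}\label{clm:contraction}
For $x_1,\dots,x_M\in B_i$, numbers $|\omega_l|\le2$ and independent uniform signs $g_l$, we have
$\E\sup_{F\in\mathcal F_i}\|\sum_lg_l\omega_lF(x_l)\|^2\lesssim M\delta_i^2$.
\end{claim}

\begin{proof}
Translate and rescale so that $\mu_i=0$ and $\delta_i=1$. Put $x^\sharp=(x,1,\|x\|^2)$ and $w=(-2a,\|a\|^2,1)/h^2$. For a unit vector $e$,
\[
\langle e,F(x)\rangle=\psi(\langle w,x^\sharp\rangle)\cdot\langle e,(x,1)\rangle .
\]
All vectors here have norm at most $2$. The map $(u,v)\mapsto\omega_l\psi(u)v$, with $v$ clipped to $[-2,2]$, is $O(1)$-Lipschitz. By Fact~\ref{fact:maurer}, the mean of $\sup_F\|\sum_lg_l\omega_lF(x_l)\|$ is at most a constant times $\E\|\sum_lg_lx_l^\sharp\|+\E\|\sum_lg_l(x_l,1)\|\lesssim\sqrt M$. Flipping one sign changes the supremum by $O(1)$, so its variance is $O(M)$ by the bounded differences inequality.
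\end{proof}

Let $E_i=\sup_{F\in\mathcal F_i}\|\sum_pZ_p(F)\|$ and $b_i=\sup_{F\in\mathcal F_i}\|\sum_p\E Z_p(F)\|$. Symmetrization gives
\begin{equation}\label{eq:symm}
\E E_i^2\le2b_i^2+8\,\E\sup_{F\in\mathcal F_i}\Big\|\sum_pg_pZ_p(F)\Big\|^2 .
\end{equation}
Note that \eqref{eq:moments} also holds for $\theta>1/3$, where $J_p=0$.

\smallskip\noindent\textbf{Fluctuations.}
Let $T_i$ be the set of pairs $(p,j)$ with $y_{p,j}\in B_i$ and $\|y_{p,j}-p\|>\delta_i/7$. These sets are disjoint. Points of $P_i$ are within $\delta_i/100$ of $\mu_i$, and all other points of $P$ are at distance at least $0.99\,\delta_i$ from $\mu_i$. So for $(p,j)\notin T_i$, by \eqref{eq:balls},
\[
F(y_{p,j})-F(p)=\begin{cases}
0&\text{if }p\notin P_i,\\
(y_{p,j}-p,\ 0)&\text{if }p\in P_i\text{ and }\|y_{p,j}-p\|\le\delta_i/7,\\
-(p-\mu_i,\ \delta_i)&\text{if }p\in P_i\text{ and }\|y_{p,j}-p\|>\delta_i/7 .
\end{cases}
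\]
The value $F(p)=\one[p\in P_i](p-\mu_i,\delta_i)$ is also the same for all $F\in\mathcal F_i$. Therefore
\[
Z_p(F)=L_p+\sum_{j:\,(p,j)\in T_i}\omega_{p,j}F(y_{p,j}),
\]
where $L_p$ does not depend on $F$ and $\|L_p\|\lesssim\one[p\in P_i]\,\ell_p\sigma_p$. By \eqref{eq:moments}, $\E\|\sum_pg_pL_p\|^2\lesssim\theta n_id$.

For the second part, condition on the walks. Apply Claim~\ref{clm:contraction} separately for each $j$ to $T_{i,j}=\{p:(p,j)\in T_i\}$. By the triangle inequality in $L^2$ and Cauchy--Schwarz, the second moment of the supremum is at most a constant times
\[
\delta_i^2\Big(\sum_j\sqrt{|T_{i,j}|}\Big)^2\lesssim\delta_i^2\sum_{(p,j)\in T_i}(j+1)^2 .
\]
For $(p,j)\in T_i$ we have $j+1\le2\ell_p$, and \eqref{eq:sep} gives $\delta_i^2/n_i\le\delta_i^4/\OPT\lesssim\sigma_p^4/\OPT$. Dividing the last term of \eqref{eq:symm} by $n_i$ and summing over $i$ thus gives at most a constant times
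\[
\theta kd+\frac1{\OPT}\sum_p\E[\ell_p^3\sigma_p^4]\lesssim\theta kd+\rho d=\kappa\,\OPT .
\]

\noindent\textbf{Bias.}
If $\theta\le1/3$, then $b_i=0$ by Lemma~\ref{lem:unbiased}. Let $\theta>1/3$, so that $Z_p(F)=F(\hp)-F(p)$. This equals the centered vector $\one[p\in P_i](\xi_p,0)$, unless $\|\xi_p\|>\delta_i/7$ and either $p\in P_i$ or $\hp\in B_i$. For each $p$ the exception occurs for at most two indices $i$, and the difference then has norm $O(\|\xi_p\|)=O(\|\xi_p\|^2/\delta_i)$. Put $u=\min_i\delta_i/7$. By \eqref{eq:sep} and Assumption~\ref{ass},
\[
u^2\ge\frac{\gamma\,\OPT}{49n}\ge\frac{Kd\log^2(2/\eps)}{147}.
\]
For large $K$, Cauchy--Schwarz and \eqref{eq:tails} now give
\[
\sum_i\delta_ib_i\lesssim\theta n\,\E\big[\|\zeta\|^2\one[\|\zeta\|>u]\big]\lesssim\eps\,\theta nd\le\eps\,\OPT .
\]
By \eqref{eq:sep}, $\sum_ib_i^2/n_i\le(\sum_i\delta_ib_i)^2/\OPT\lesssim\eps^2\OPT$.

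\smallskip\noindent\textbf{Conclusion.}
By \eqref{eq:q} and Markov's inequality, likely $\sum_iE_i^2/n_i\lesssim\OPT/q$. For the map $F$ defined by $(a_i,h_i)$, we have $\sum_pF(p)=(0,n_i\delta_i)$, and hence
\[
\sum_pZ_p(F)=\big(W_i(\tmu_i-\mu_i),\ \delta_i(W_i-n_i)\big).
\]
Thus $(W_i/n_i-1)^2\le E_i^2/(n_i^2\delta_i^2)\lesssim1/(\gamma q)$, which is at most $1/(4q)$ for large $K$. Then $W_i\ge n_i/2$, so $n_i\|\tmu_i-\mu_i\|^2\le4E_i^2/n_i$. \qed

\subsection{Proof of Lemma \ref{lem:compare}: Distributions of small variance}

We first show that large noise vectors can be discarded without shifting the mean.

\begin{claim}\label{clm:truncate}
For every $t>0$ there is $\chi:\R^d\to[0,1]$, vanishing outside $B(0,t)$, with $\E[\chi(\zeta)\zeta]=0$ and $\E[1-\chi(\zeta)]\lesssim d/t^2$.
\end{claim}

\begin{proof}
Let $I=\one[\|\zeta\|\le t]$ and $u=\Pr[I=0]^{1/2}$. The fourth moment gives $u\lesssim d/t^2$. If $u$ exceeds a small constant, take $\chi=0$. Otherwise, let $v=\E[I\zeta]=-\E[(1-I)\zeta]$. Since $\zeta$ has identity covariance, Cauchy--Schwarz gives $\|v\|\le u$. For every unit vector $e$, H\"older's inequality and \eqref{eq:tails} give
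\[
\E\big[I\,|\langle\zeta,e\rangle|\big]\ge(\E\langle\zeta,e\rangle^4)^{-1/2}-u\ge c_1
\]
for a constant $c_1>0$. The left-hand side is the support function of the convex set $\{\E[I\,h(\zeta)\zeta]:|h|\le1\}$. This set therefore contains the open ball of radius $c_1$ about $0$. So some function $h$ with $|h|\le u':=2u/c_1\le1$ has $\E[I\,h(\zeta)\zeta]=v$. Take $\chi=I(1-h)/(1+u')$. Then $\E\chi\ge(1-u^2)(1-u')/(1+u')=1-O(u)$.
\end{proof}

Let $N_i$ be the number of clean points in $P_i$. The distributions $\pi_i^0$ are used only in the analysis, so they may depend on which points are clean.

\smallskip\noindent\textbf{Clusters with $N_i\ge q$.}
Let $\pi_i^0$ be uniform on the clean points of $P_i$. Given $N_1,\dots,N_k$, these are independent uniformly random subsets of the clusters. Sampling without replacement has no larger variance than sampling with replacement. Hence $n_i\|\overline{\pi_i^0}-\mu_i\|^2$ has mean at most $\OPT_i/q$. Similarly, $n_i\E_{x\sim\pi_i^0}\|x-\mu_i\|^2$ has mean $\OPT_i$ and variance at most
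\[
\frac{n_i}q\sum_{p\in P_i}\Delta_p^4\le\frac{n_ir_i^2\,\OPT_i}q\le\frac{64\,\OPT\cdot\OPT_i}q .
\]
By Markov's and Chebyshev's inequalities, these clusters likely contribute $O(\OPT/q)$ to the first sum in the lemma, and at most their optimal cost plus $O(\OPT/\sqrt q)$ to the second.

\smallskip\noindent\textbf{Clusters with $N_i<q$.}
We define a thinning for every cluster, and use it only for those with $N_i<q$. Let $\chi_i$ be given by Claim~\ref{clm:truncate} with $t=\delta_i/7$. Keep all clean points of $P_i$, and keep each corrupted point independently with probability $\chi_i(\xi_p)$. Let $\pi_i^0$ be uniform on the kept points $\hp$, which lie in $B(\mu_i,\delta_i/6)$. Let $\varphi_i$ be the fraction of $P_i$ that is dropped. By \eqref{eq:sep},
\begin{equation}\label{eq:drop}
\E[\varphi_i\mid\beta]\lesssim\frac{(n_i-N_i)d}{n_i\delta_i^2}\le\frac{(n_i-N_i)d}{\gamma\,\OPT}.
\end{equation}
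So $\E\sum_i\varphi_i\lesssim1/\gamma$, and for large $K$ it is likely that all $\varphi_i\le1/2$.

For the means, write
\[
\sum_{p\text{ kept}}(\hp-\mu_i)=\sum_{p\text{ kept}}\xi_p-\sum_{p\text{ dropped}}(p-\mu_i).
\]
The first sum is centered by Claim~\ref{clm:truncate} and has second moment at most $\theta n_id$. The points of $P_i$ are dropped independently with a common probability $O(\theta d/\delta_i^2)$. So the second sum is also centered, with second moment $O(\theta d\,\OPT_i/\delta_i^2)=O(\theta n_id)$. At least $n_i/2$ points are kept, so these clusters likely contribute $O(\theta kd)=O(\OPT/q)$ to the first sum in the lemma.

For the second moments, we have $n_i\E_{x\sim\pi_i^0}\|x-\mu_i\|^2\le(1+2\varphi_i)\sum_{p\in P_i}\|\hp-\mu_i\|^2$. By \eqref{eq:energy}, this is at most
\[
\OPT_i+2\Big|\sum_{p\in P_i}\langle\xi_p,p-\mu_i\rangle\Big|+\sum_{p\in P_i}\|\xi_p\|^2+O(\varphi_i\OPT).
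\]
The second term has mean at most $2\sqrt{\theta\,\OPT_i}$. These means sum to at most $2\sqrt{\theta k\,\OPT}\lesssim\OPT/\sqrt q$. By \eqref{eq:drop}, the last two terms have mean $O((n_i-N_i)d)$ given $\beta$. Moreover,
\[
\E\big[(n_i-N_i)\one[N_i<q]\big]\le\min\{\theta n_i,\ \theta q/(1-\theta)\}.
\]
Indeed, extend the indicators $\beta_p$, $p\in P_i$, to an infinite independent sequence. If $N_i<q$, then $n_i-N_i$ is at most the number of ones before the $q$-th zero, whose mean is $\theta q/(1-\theta)$. So the last two terms, summed over the clusters with $N_i<q$, have mean $O(\rho'\OPT)$. Markov's inequality completes the proof. \qed

\section{Proof of Theorem \ref{thm:lower}: Lower bounds}

\subsection{The noise term}

Choose points $z_1,\dots,z_k$ sufficiently far apart, and let $P_i$ consist of $n/k$ independent samples from $N(z_i,\tau^2I_d)$. Reveal the cluster labels and all $\beta_p$ to the algorithm. Given its input, the corrupted points of $P$ are independent Gaussians with covariance $\frac{\tau^2}{1+\tau^2}I_d$. Draw $P'$ independently from this conditional law. If $S$ is the output, then $(P,S)$ and $(P',S)$ have the same distribution.

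Let $v_i=\sum_{p\in P_i}p-\sum_{p\in P_i'}p$. Given $\beta$, this is a centered spherical Gaussian whose variance per coordinate is at least the number of corrupted points in $P_i$. As $\theta n/k$ is large, $\|v_i\|\gtrsim\sqrt{\theta nd/k}$ with probability at least $0.99$. With probability at least $0.98$ this holds for half of the clusters, and then $\sum_i\|v_i\|\gtrsim\sqrt{\theta nkd}$.

Let $R=\tau\sqrt d$, let $e_i$ be a unit vector in the direction of $v_i$, and put $C^\pm=\{z_i\pm Re_i\}_{i\le k}$. With probability at least $0.95$, the sets $C^\pm$ and the optimal solutions split both $P$ and $P'$ according to the labels, and by chi-square concentration all the corresponding costs are $\Theta(\tau^2nd)$. On this event,
\[
\big[\cost(P,C^-)-\cost(P,C^+)\big]-\big[\cost(P',C^-)-\cost(P',C^+)\big]=4R\sum_i\|v_i\| .
\]
So with probability at least $0.9$, a common $\delta$-coreset of $P$ and $P'$ must have
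\[
\delta\gtrsim\frac{R\sqrt{\theta nkd}}{\tau^2nd}=\sqrt{\frac{\theta kd}{\tau^2nd}} .
\]
By symmetry, with probability at least $0.45$ we have $\OPT=\Theta(\tau^2nd)$ and $S$ fails for $P$. Averaging over $P$ proves (i). \qed

\subsection{The threshold $1/2$}

Let $D$ take each of the values $\pm\sqrt{2\theta}$ with probability $1/(4\theta)$, and the value $0$ otherwise. It has variance $1$. We measure lengths in units of $\sqrt{2\theta}$, so $\xi_p$ equals $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$.

Let $L$ be a large multiple of $32$, and put $k=L/16+1$, $n=\lfloor L^2/100\rfloor$ and $h(j)=\max\{L-|j|,0\}$. Let $Q_0$ give mass $2h(j)/L^2$ to each even integer $j$, and let $Q_1$ do so for each odd integer. Both are probability distributions. After noise is added, their masses at $j$ differ by $|h(j-1)-2h(j)+h(j+1)|/(2L^2)$. The total variation distance is therefore $1/L^2$. Draw $P$ as $n$ independent samples from $Q_0$ or from $Q_1$. The two laws of $\hP$ are within total variation distance $0.01$.

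Let $C=32\mathbb Z\cap[-L,L]$, which has $k$ points. The function $h$ is the convolution of the indicators of two intervals of $L$ integers, so it gives equal mass to all residues modulo $32$. Hence $f_C$ has mean $86$ under $Q_0$ and mean $85$ under $Q_1$. By the law of large numbers, a $\frac1{500}$-coreset of $P$ identifies the distribution, except with probability $o(1)$. Every algorithm thus fails with probability at least $0.49$ under one of them.

It remains to check that $\rho\le1$. With probability $1-o(1)$, no integer receives more than $4n/L$ points. A center is at distance less than $1$ from at most one integer of each parity. So for any $k$ centers, at least $n-4nk/L\ge n/2$ points are at distance at least $1$. In the original units, this gives $\OPT\ge\theta n$ and proves (ii). \qed

\subsection{The size}

Let $P$ consist of $k$ distant translates of the standard basis of $\R^L$. It satisfies Assumption~\ref{ass}, and $\OPT=k(L-1)$. Below, $o(1)$ refers to $L\to\infty$ and is uniform in $S$. Suppose that $S\subset P$ has $m$ points and $\err_\alpha(S,P)\le\eps$.

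Every optimal solution for $S$ is $2$-approximate for $P$, so it has one center near each translate. Each translate has positive weight $W_i$ in $S$, since otherwise its center could be moved away at no cost. Let $\nu_i$ be the mean of $S$ on translate $i$, in local coordinates, and let $x_i=\|\nu_i\|^2$. Then $\OPT_S=\sum_iW_i(1-x_i)$. If $S$ has $q_i$ points on translate $i$, then $x_i\ge1/q_i$.

The optimal solution $\{\nu_i\}$ has $r_P=1+\frac1k\sum_ix_i-o(1)$. Hence
\[
\frac km\le\frac1k\sum_ix_i\le\eps+o(1),
\]
which gives $m=\Omega(k/\eps)$. Now move each $\nu_i$ away from its local origin by $\sqrt{(\alpha-1)(1-x_i)}$. The resulting set $C$ has $\cost(S,C)=\alpha\,\OPT_S$, and
\[
r_P(C)=1+\frac1k\sum_i\Big(\sqrt{x_i}+\sqrt{(\alpha-1)(1-x_i)}\Big)^2-o(1)
\ge\alpha+\frac2k\sum_i\sqrt{(\alpha-1)x_i(1-x_i)}-o(1).
\]
At most $k/4$ indices have $x_i>1/2$, and at least $k/2$ have $q_i\le2m/k$. So at least $k/4$ indices have $x_i(1-x_i)\ge k/(4m)$. Since $r_P(C)\le\alpha(1+\eps)$, we get $\sqrt{(\alpha-1)k/m}\lesssim\eps$, which proves (iii). \qed

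\subsection{Very small corruption probabilities}\label{sec:tiny}

We show that $\kappa$ cannot be replaced by $\kappa_0$ in Theorem~\ref{thm:stable}, and that \eqref{eq:old} needs a restriction on $\theta$. Let $d=1$, $k=2$ and $\theta=1/n$, and let $D$ be uniform on $\{\pm1\}$. Fix a large integer $M$ and put $h=\sqrt{2/M}$. Let $P$ have $M$ points at $1$, $M$ points at $1+h$, and all others at $0$. Obtain $P'$ by moving one point from $0$ to $1$. For large $n$, both datasets have $1\le\OPT\le2$ and $n_ir_i^2\le64\,\OPT_i$, and both are $\Omega(M)$-cost-stable.

The means of their second clusters differ by $h/(4M+2)$. So every center set has approximation ratio $1+\Omega(M^{-2})$ on $P$ or on $P'$. As $n\to\infty$, with probability $1-o(1)$ only points at $0$ are corrupted. The numbers that move to $-1$ and to $1$ become independent $\mathrm{Poisson}(1/2)$ variables. The total variation distance between the two observed multisets therefore tends to $\exp(-1/2)<0.61$. Thus every algorithm has $\err_\alpha\ge\err_1=\Omega(M^{-2})$ with probability at least $0.19$ on one of the datasets.

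Now take $\alpha=1+M^{-6}$ and $\eps=2M^{-3}$. The stability required in \cite{H25} is only $O(\log^2M)$, and $\kappa_0\to0$. So \eqref{eq:old} would give error $O(M^{-3})$ with probability $0.99$, which is impossible for large $M$.

\section{Conclusion, limitations, and future work}

When fewer than half of the points are corrupted, stochastic noise from a known distribution imposes no error floor on $k$-Means coresets, whatever the structure of the data. On stable data, a subset of optimal size preserves approximate solutions, and the floor disappears for every fixed $\theta<1$.

Several limitations remain. Algorithm 1 needs the exact value of $\theta$ and samples from $D$, whereas the algorithm of \cite{H25} uses only the noise level. On arbitrary data, our only fully polynomial construction has signed weights. We have not shown that $\eta$ is optimal when $\OPT\ll nd$, nor that the additional terms in Theorems~\ref{thm:general}(c) and~\ref{thm:stable} are tight. The threshold $1/2$ is sharp over all noise distributions, but specific ones, such as the Gaussian, may allow larger $\theta$. Finally, the debiasing step does not depend on the objective, and it would be interesting to obtain sharp rates for $(k,z)$-clustering and for regression.

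\end{document}
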